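\documentclass{llncs}
\usepackage{latexsym}
\usepackage{amsmath}

\newcommand{\res}{{\mathop{\rm\bf res}}}
\newcommand{\prop}{{\mathop{\rm\bf prop}}}
\newcommand{\rej}{{\mathop{\rm\bf rej}}}
\newcommand{\tent}{{\mathop{\rm\bf tent}}}
\newcommand{\tgs}{{\mathop{\rm\bf tgs}}}
\newcommand{\best}{{\mathop{\rm\bf best}}}

\begin{document}
\title{A Short Proof of the Characterization of Finalizability
in Resident-Minimal Instances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Characterization of Finalizability}
\institute{}
\maketitle

\begin{abstract}
Suppose the resident-proposing deferred acceptance algorithm is run on a
hospitals/residents instance in which only a prefix of each strict, complete
preference list is known. A resulting tentative match is {\em finalizable} if
it survives however the lists are completed. For {\em resident-minimal}
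instances, those in which the algorithm uses every entry of every resident's
list, Tamaki characterized the matches that are not finalizable in terms of
certificates called prescriptions and simple extensions.

We give a short, self-contained proof of this characterization. It replaces
an induction over the execution of a prescription by one comparison between
the sizes of two matchings. If the resident of the match is on the hospital's
list, we obtain the original statement unchanged. Otherwise one of the
original conditions needs an additional alternative, as an example with two
residents shows, and we prove the statement so corrected.

We also derive from a single reduction both of Tamaki's hardness results:
deciding finalizability is coNP-complete for instances with all quotas 1,
and for resident-minimal instances with quotas at most 2.
\end{abstract}

\section{Introduction}
Ranking the whole opposite side of a large matching market is expensive, so
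participants often report only their first few choices. The deferred
acceptance (DA) algorithm of Gale and Shapley \cite{gs} can be run on such
reports until it needs information it does not have. Tamaki \cite{tamaki}
proposed to announce at that point the matches that no further information
can overturn, and to collect longer lists only from the remaining
participants. This leads to the following notion, where $\tent(I)$ is the set
of matches held when the algorithm stops on a truncated instance $I$.

\begin{definition}
A match of $\tent(I)$ is {\em finalizable in $I$} if it belongs to $\tent(J)$
whenever $J$ is obtained by completing all preference lists of $I$.
\end{definition}

\smallskip
\noindent\textbf{FTM} (Finalizability of Tentative Matches)
\newline\textbf{Instance} A truncated instance $I$ and a member $(r_0,h_0)$
of $\tent(I)$.
\newline\textbf{Question} Does $(r_0,h_0)$ survive in every completion of $I$?
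\smallskip

An instance is {\em resident-minimal} if each resident has proposed to every
hospital on its list when the algorithm stops. As in \cite{tamaki}, a prefix
$k$ on the problem name bounds the quotas by $k$, and the suffix RM restricts
the problem to resident-minimal instances.

Our subject is the main result of \cite{tamaki} on FTM-RM, Theorem~2 there.
It says that if a tentative match of a resident-minimal instance can be
overturned at all, then it can be overturned by a {\em simple extension},
one in which no new proposal is rejected. It also says that this is certified
by a {\em prescription}: a set of matches to add and a set to remove, subject
to six conditions that do not mention the order of events.

The proof in \cite{tamaki} executes a prescription in stages. A counting
argument shows that some proposal is available (Proposition~7 there). An
induction makes the available proposals and re-establishes all six conditions
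for what remains (Lemma~1). The converse analyzes a shortest rejecting event
sequence and calls on that induction again (Lemma~2). Two more lemmas carry
prescriptions over to incomplete hospital lists (Theorem~3).

Our proof (Theorem~\ref{thm:main}) appends all the prescribed proposals to
the lists at once. The prescribed matching $M$ then gives each hospital its
best residents among all who list it. So the algorithm rejects no match of
$M$, and it cannot end with more than $|M|$ matches. It therefore matches
exactly the residents that $M$ matches, and every other resident loses its
place. No stages, residual prescriptions or shortest sequences are needed.
The argument applies directly to incomplete hospital lists, so it proves
Theorem~3 of \cite{tamaki} as well.

We depart from the original statement in one place. When $r_0$ is not on the
list of $h_0$, completing the hospitals' lists may by itself reject
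$(r_0,h_0)$. Condition (2) of \cite[Theorem~2]{tamaki} omits this possibility,
and without it the equivalence is false (Remark~\ref{rem:pending}). We add it.
When $r_0$ is on the list of $h_0$, the two statements coincide.

We also shorten the proofs that 1-FTM and 2-FTM-RM are coNP-complete
\cite[Theorems~1 and~5]{tamaki}. The original proofs use a normal form for SAT,
two separate reductions from it, and an intermediate problem on digraphs. We
use one reduction from three-dimensional matching (Theorem~\ref{thm:hard}).

\subsubsection*{Related work}
The model, the notions of prescription and simple extension, and the results
reproved here are Tamaki's. We know of no proof of the characterization other
than the one in \cite{tamaki}. From that paper we also keep the idea of
reading a prescription off the net change in the tentative matches, and the
two gadgets that express a conjunction: a hospital with several seats, and a
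resident who must be rejected by several hospitals.

The tools of our proof are classical. That no match of $M$ is rejected is an
easy case of the optimality theorem of Gale and Shapley \cite{gs}. The count
that follows is the one behind the rural hospitals theorem, by which all
stable matchings of an instance match the same residents \cite{mw,gsot,roth}.
Editing a list so that a known matching stays stable, and then applying that
theorem, is a familiar step in the study of incentives; see Hatfield and
Milgrom \cite{hm} or, for a recent example, P\'apai
\cite[Proposition~5]{papai}. Our contribution is to observe that a prescription
describes a stable matching of this kind. The special case we need takes a few
lines, and we prove it directly.

Rastegari {\it et al.} \cite{rastegari} earlier studied preferences given by
general partial orders. They showed that it is coNP-complete to decide whether
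a pair lies in the optimal stable matching under every refinement of these
orders.

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:hard} gives the
reduction. Section~\ref{sec:rm}, which is independent of it, proves the
characterization, and Section~\ref{sec:future} raises a question.

\section{Preliminaries}
\label{sec:prelim}
An {\em instance} consists of finite sets $R$ of residents and $H$ of
hospitals, a positive integer quota $q_h$ for each $h\in H$, and for each
participant a list of distinct members of the opposite side. An
{\em extension} is obtained by appending zero or more entries to each list.
It is {\em resident-changeless} if nothing is appended to the residents'
lists, and a {\em completion} if every list contains the whole opposite side.
An instance is {\em hospital-complete} if every hospital lists all residents.

A {\em match} is an element of $R\times H$. For a set $M$ of matches, put
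$\res_h\,M=\{r\mid (r,h)\in M\}$ and $\res\,M=\bigcup_h\res_h\,M$. We call $M$
a {\em matching} if no resident occurs in it twice and
$|\res_h\,M|\le q_h$ for all $h$. We write $L(I)$ for the set of matches
$(r,h)$ such that $r$ lists $h$ in $I$.

Resident $r'$ {\em outranks} $r$ at $h$ if $r'$ is on the list of $h$ and $r$
is either later on that list or absent from it. This relation persists in
every extension. For hospital-complete $I$ and a set $A$ of matches, let
$\best_I(A)$ be the subset of $A$ in which each $h$ keeps its $q_h$ highest
ranked members of $\res_h\,A$, or all of them if there are fewer.

The DA algorithm of \cite{tamaki} performs the following events, each at most
once.
\begin{enumerate}
\item Match $(r,h)\in L(I)$ may be {\em proposed} once $(r,h')$ has been
rejected for every $h'$ before $h$ on the list of $r$.
\item A proposed match $(r,h)$ may be {\em rejected} once $q_h$ residents who
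outrank $r$ at $h$ have proposed to $h$.
\end{enumerate}
(The first rule in \cite{tamaki} also requires that $r$ has no unrejected
proposal at that time, which is automatic.) A sequence of events that obeys
these rules is {\em $I$-feasible}. We need two standard facts.

\begin{proposition}
\label{prop:mono}
If $J$ extends $I$, then each event of an $I$-feasible sequence occurs in
every maximal $J$-feasible sequence.
\end{proposition}
\begin{proof}
The condition for an event stays true when more events occur and when lists
are extended. So the first event of the former sequence that is missing from
the latter could be appended to the latter, against maximality.
\qed
\end{proof}

Taking $J=I$ shows that all maximal $I$-feasible sequences have the same set
$\prop(I)$ of proposed matches and the same set $\rej(I)$ of rejected matches.
We say that $I$ {\em rejects} the members of $\rej(I)$. The {\em tentative}
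matches are those of $\tent(I)=\prop(I)\setminus\rej(I)$, and a tentative
match $(r,h)$ is {\em pending} if $r$ is not on the list of $h$. In this
notation, $I$ is resident-minimal if $\prop(I)=L(I)$.

By Proposition~\ref{prop:mono}, $\prop(I)$ and $\rej(I)$ can only grow when
$I$ is extended. Hence a tentative match is not finalizable if and only if
some extension, or equivalently some completion, rejects it.

\begin{proposition}
\label{prop:end}
Let $I$ be an instance.
\begin{description}
\item[(a)] In $\tent(I)$, each resident is matched only to the first hospital
on its list that does not reject it, and is unmatched exactly when there is no
such hospital.
\item[(b)] If $I$ is hospital-complete, then $\tent(I)=\best_I(\prop(I))$, and
this set is a matching.
\end{description}
\end{proposition}
\begin{proof}
At the end of a maximal sequence, an event has occurred if and only if its
condition holds. For proposals this gives (a), and for rejections it gives the
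equality in (b). Together they show that $\tent(I)$ is a matching in (b).
\qed
\end{proof}

\section{Hardness of 1-FTM and 2-FTM-RM}
\label{sec:hard}
In three-dimensional matching we are given disjoint $n$-element sets $B$ and
$C$ and a set $S\subseteq\{1,\ldots,n\}\times B\times C$. A {\em solution}
consists of triples $t_i=(i,b_i,c_i)\in S$, $1\le i\le n$, no two of which
share an element of $B\cup C$. Deciding whether a solution exists is
NP-complete \cite{karp}.

\begin{theorem}
\label{thm:hard}
1-FTM and 2-FTM-RM are coNP-complete.
\end{theorem}
\begin{proof}
A completion that rejects the given match certifies a negative answer, so both
problems are in coNP.

Given $S$, take the elements of $B\cup C$ and a new element $a_0$ as residents
with empty lists. Each further resident $v$ has some {\em challengers} and
owns one or two {\em seats}, as follows.
\begin{center}
\begin{tabular}{|l|l|c|}
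\hline
resident & challengers & seats\\ \hline
$x_t$, for $t=(i,b,c)\in S$ & $b$ and $c$ & 2\\
$y_t$, for $t=(i,b,c)\in S$ & $x_t$ and $a_{i-1}$ & 2\\
$a_i$, for $1\le i\le n$ & all $y_t$ such that $t$ starts with $i$ & 1\\
\hline
\end{tabular}
\end{center}
For 1-FTM, each seat is a hospital of quota 1. For 2-FTM-RM, the seats of $v$
form one hospital whose quota is their number. In both cases $v$ lists exactly
its own hospitals, and each of them lists the challengers of $v$ followed by
$v$. The algorithm stops after each owner has proposed to its first hospital,
with no rejection. In particular, the second instance is resident-minimal. We
ask about the tentative match of $a_n$.

Call a resident {\em released} in a completion $J$ if all hospitals on its
original list reject it in $J$. Residents with empty lists are always
released. Since $a_n$ lists only one hospital, it suffices to show that $S$ has
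a solution if and only if $a_n$ is released in some completion.

Suppose $a_n$ is released in $J$. By Proposition~\ref{prop:end}(b), the seats
of a released owner are all filled in $\tent(J)$ by its challengers. By
Proposition~\ref{prop:end}(a), those challengers are released too. Thus if
$a_i$ is released and $i\ge1$, then so is $y_{t_i}$ for some triple $t_i$
starting with $i$, and so are $x_{t_i}$ and $a_{i-1}$. This yields
$t_n,\ldots,t_1$, where the two elements of $B\cup C$ in $t_i$ fill the seats
of $x_{t_i}$. Nobody fills two seats, so these triples form a solution.

Conversely, let $t_i=(i,b_i,c_i)$, $1\le i\le n$, be a solution. Allot the
seats of $x_{t_i}$ to $b_i$ and $c_i$, those of $y_{t_i}$ to $x_{t_i}$ and
$a_{i-1}$, and that of $a_i$ to $y_{t_i}$. Nobody is allotted two seats, so
there is a completion in which each recipient lists the hospital of its
allotted seat directly after its original list. A released recipient proposes
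to that hospital. By Proposition~\ref{prop:end}, an owner whose seats are all
allotted to released recipients is itself released. Hence
$x_{t_1},y_{t_1},a_1,\ldots,x_{t_n},y_{t_n},a_n$ are released in turn.
\qed
\end{proof}

\section{Resident-minimal instances}
\label{sec:rm}
Throughout this section $I$ is resident-minimal. Its hospital lists may be
incomplete.

\subsection{Simple extensions and prescriptions}
An extension $J$ of $I$ is {\em simple} if it rejects no match of
$\prop(J)\setminus\prop(I)$.

Let $P$ and $X$ be sets of matches, and put $M=P\cup(\tent(I)\setminus X)$.
The pair $(P,X)$ is a {\em prescription} for $I$ if the following hold.
\begin{description}
\item[P1:] $P\cap\prop(I)=\emptyset$.
\item[P2:] No resident occurs twice in $P$.
\item[P3:] $X\subseteq\tent(I)$.
\item[P4:] $\res\,P\cap\res\,\tent(I)\subseteq\res\,X$.
\item[P5:] $|\res_h\,M|\le q_h$ for each $h$, with equality if
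$\res_h\,X\ne\emptyset$.
\item[P6:] For each $h$, no member of $\res_h\,X$ outranks a member of
$\res_h\,M$ at $h$ in $I$.
\end{description}
Its {\em target set} is $\tgs(P,X)=\{(r,h)\in X\mid r\notin\res\,P\}$.

\begin{remark}
These are the prescriptions of \cite{tamaki}. By P1 and P3, the sets $M$ and
$X$ are disjoint. So P6 says that if a member of $\res_h\,X$ is on the list of
$h$, then all members of $\res_h\,M$ are on the list before it; in particular,
no pending match at $h$ then remains in $M$. This is condition P6$'$ of
\cite{tamaki}, and for hospital-complete $I$ it is the condition called P6
there.
\end{remark}

\begin{lemma}
\label{lem:to}
If $(r_0,h_0)\in\tent(I)$ is not finalizable in $I$, then it lies in the
target set of some prescription for $I$.
\end{lemma}
\begin{proof}
Take a completion of $I$ that rejects $(r_0,h_0)$, and obtain $K$ from it by
cutting the list of $r_0$ after $h_0$. By resident-minimality the list of
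$r_0$ in $I$ ends with $h_0$, so $K$ is a hospital-complete extension of $I$.
The deleted entries play no part until $(r_0,h_0)$ has been rejected. Hence
$K$ also rejects $(r_0,h_0)$, and $r_0$ is unmatched in the matching
$M=\tent(K)$. Put
\[
P=M\setminus\tent(I),\qquad X=\tent(I)\setminus M,
\]
so that $M=P\cup(\tent(I)\setminus X)$.

Condition P1 holds because $\rej(I)\subseteq\rej(K)$ is disjoint from $M$.
Condition P3 is clear, and P2 and P4 hold because no resident occurs twice in
$M$. By Proposition~\ref{prop:end}(b), $M=\best_K(\prop(K))$. Each
$(r,h)\in X$ lies in $\prop(K)\setminus M$, so $\res_h\,M$ consists of $q_h$
residents who all outrank $r$ at $h$ in $K$. This gives P5 and, since $K$
extends $I$, also P6. Finally, $(r_0,h_0)\in\tgs(P,X)$ because
$r_0\notin\res\,M$.
\qed
\end{proof}

\begin{lemma}
\label{lem:from}
For every prescription $(P,X)$ for $I$, some simple extension of $I$ rejects
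all matches of $\tgs(P,X)$.
\end{lemma}
\begin{proof}
No resident occurs twice in $\tent(I)$. So, by P2--P5, the set
$M=P\cup(\tent(I)\setminus X)$ is a matching, and it leaves the residents of
$\tgs(P,X)$ unmatched.

Extend $I$ to $J$ as follows. For each $(r,h)\in P$, append $h$ to the list of
$r$; by P1 and resident-minimality it is not yet there. Complete the list of
each $h$ by appending first the missing members of $\res_h\,M$ and then all
other missing residents. Then $L(J)=\prop(I)\cup P=M\cup X\cup\rej(I)$. We
claim that
\begin{equation}
\label{eq:best}
\best_J(L(J))=M.
\end{equation}
If $(r,h)\in X$, then $\res_h\,M$ has $q_h$ members by P5. They all outrank
$r$ at $h$ in $J$: by P6 if $h$ lists $r$ in $I$, and by construction
otherwise. If $(r,h)\in\rej(I)$, then $q_h$ members of $\res_h\,\prop(I)$
outrank $r$ at $h$. Thus $\best_J(L(J))\subseteq M$. No matching contained in
$L(J)$ is larger than $\best_J(L(J))$, so (\ref{eq:best}) follows.

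By (\ref{eq:best}), $J$ rejects no match of $M$. Since
$\prop(J)\setminus\prop(I)\subseteq P\subseteq M$, the extension is simple.
Moreover, Proposition~\ref{prop:end}(a) gives
$\res\,M\subseteq\res\,\tent(J)$. But $\tent(J)$ is a matching contained in
$L(J)$, so $|\tent(J)|\le|M|$ by (\ref{eq:best}). Therefore
\[
\res\,\tent(J)=\res\,M.
\]
Each match of $\tgs(P,X)$ is thus proposed in $J$ while its resident ends up
unmatched, so it is rejected.
\qed
\end{proof}

\subsection{The characterization}

\begin{theorem}
\label{thm:main}
For a resident-minimal instance $I$ and $(r_0,h_0)\in\tent(I)$, the following
are equivalent.
\begin{description}
\item[(1)] $(r_0,h_0)$ is not finalizable in $I$.
\item[(2)] Some resident-changeless, hospital-complete extension $I'$ of $I$
either has a prescription with $(r_0,h_0)$ in its target set, or rejects
$(r_0,h_0)$.
\item[(3)] Some simple extension of $I$ rejects $(r_0,h_0)$.
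\item[(4)] $I$ has a prescription with $(r_0,h_0)$ in its target set.
\end{description}
If $(r_0,h_0)$ is not pending, then the second alternative in {\rm(2)} never
occurs and may be deleted.
\end{theorem}
\begin{proof}
Lemma~\ref{lem:to} gives (1) $\Rightarrow$ (4), Lemma~\ref{lem:from} gives
(4) $\Rightarrow$ (3), and Proposition~\ref{prop:mono} gives
(3) $\Rightarrow$ (1).

Let $I'$ range over the resident-changeless, hospital-complete extensions of
$I$. The completions of $I$ are exactly the completions of these instances. So
(1) holds if and only if some $I'$ either rejects $(r_0,h_0)$ or has it as a
tentative match that is not finalizable. From
$L(I)=\prop(I)\subseteq\prop(I')\subseteq L(I')=L(I)$ we see that $I'$ is
resident-minimal and $\prop(I')=\prop(I)$. Applying the equivalence of (1) and
(4) to $I'$ now gives (1) $\Leftrightarrow$ (2).

If $(r_0,h_0)$ is not pending, then the same residents outrank $r_0$ at $h_0$
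in $I$ and in $I'$. The proposals are also the same, so $I'$ does not reject
$(r_0,h_0)$.
\qed
\end{proof}

The equivalence of (1), (2) and (3) is Theorem~2 of \cite{tamaki}, corrected
for pending matches. The equivalence of (2) and (4) for matches that are not
pending is Theorem~3 there.

\begin{remark}
\label{rem:pending}
For pending matches the second alternative in (2) cannot be deleted. Let
$R=\{r_0,r_1\}$, $H=\{h_0\}$ and $q_{h_0}=1$. Let both residents list $h_0$,
and let the list of $h_0$ be empty. This instance is resident-minimal, and
$(r_0,h_0)$ is tentative. It is not finalizable, since $h_0$ may rank $r_1$
first. Now let $(P,X)$ be a prescription for either of the two completions.
Both matches are already proposed, so $P=\emptyset$ by P1. Only one of them is
tentative, so $X=\emptyset$ by P3 and P5. Thus every target set is empty. The
proof in \cite{tamaki} tacitly assumes that $(r_0,h_0)$ is still tentative in
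$I'$. Conditions (3) and (4) need no such correction.
\end{remark}

\section{Future work}
\label{sec:future}
The rural hospitals theorem extends to hospitals whose choice functions are
substitutable and obey the law of aggregate demand \cite{hm}. Since
Lemma~\ref{lem:from} rests on the same count, it is natural to ask whether
Theorem~\ref{thm:main} has an analogue for such hospitals. This would first
require a suitable notion of a partially reported choice function.

\end{document}
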